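# Universal Simple Poles for Well-Damped Systems with a Large Separation of Time Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simple pole approximation was proposed to make the size of a control design problem insensitive to the settling time. We determine how far this is possible. Let $T$ be the slowest time scale, in samples, and measure the damping of a state feedback design by the gain $M$ of $(z-1+1/T)\Phi_x$, where $\Phi_x$ is its state response. Put $N_0=(M/\varepsilon)\log T$. With one explicit set of $O(N_0\log(2+N_0))$ real simple poles and a slack of size $\varepsilon$, system level synthesis matches every such design to accuracy $\varepsilon$. This holds for all $\mathcal H_2$ and $\mathcal H_\infty$ specifications at once, and for $\mathcal L_1$, impulse peak and step peak specifications when $M$ is the $\mathcal L_1$ gain. The plant and its dimension are arbitrary, the design need not be rational, and the controller implementation keeps its sparsity. For small $\varepsilon$ and $M\ge24$, the worst case requires $\Omega(N_0)$ poles even if they are tailored to the problem, and a finite impulse response requires length $\Omega(MT/\varepsilon)$. The same family of poles also serves nonconvex problems, including decentralized and robust output feedback, provided the plant has bounded slope in logarithmic frequency and the loop has bounded gains.

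## I. Introduction

The Youla parameterization and system level synthesis (SLS) turn many control design problems into convex programs over transfer functions [3], [4]. To solve them one must choose a finite dimensional space of transfer functions. The usual choice in discrete time is a finite impulse response (FIR), whose length grows with the settling time. This is costly when fast dynamics fix the sampling time and slow dynamics fix the horizon.

Fisher, Hug and Dörfler [1], [2] proposed using a prescribed set of simple poles instead. The aim of this simple pole approximation (SPA) is a number of poles that does not grow with the settling time. For mixed $\mathcal H_2/\mathcal H_\infty$ state feedback with $N$ poles on a spiral they proved suboptimality $O(N^{-1/2})$. A continuous time version appears in [5]. The constant in that certificate depends on the poles and residues of the optimal solution, so it does not show how $N$ scales with the settling time or with the size of the plant. The certificate also assumes a rational optimum, which fails in mixed $\mathcal H_2/\mathcal H_\infty$ control with an active $\mathcal H_\infty$ constraint [6], [7]. State and input constraints and output feedback are left open in [2].

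Logarithmic counts are known when the function to be approximated is special. Geometrically spaced poles efficiently approximate functions with a branch point, such as fractional powers [8]–[10]. In online control, polylogarithmically many spectral filters compete with static gains whose closed loop is diagonalizable with real nonnegative eigenvalues [11]. These results approximate a given function of known form. A general dynamic design may contain arbitrarily long delays and narrow resonances, and no finite dimensional space approximates all such designs.

This work does not approximate the given design. It replaces the design by one of nearly equal performance, obtained by running it on a slightly random clock. This leads to three results, in which $T$ is the ratio of the slowest time scale to the sampling time.

1. For any plant, a fixed set of $N$ real simple poles matches every state feedback design with resonance gain $M$ to accuracy $O(M\log T\log N/N)$, once this quantity is small (Theorem 1). The SLS constraint is relaxed by a slack of the same size. The constant is absolute. Frequency domain specifications, time domain specifications and sparsity of the implementation are handled together.
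2. In the worst case over plants, this is optimal up to the factor $\log N$, even against poles chosen with full knowledge of the problem (Theorem 2). Thus the number of poles cannot be independent of $T$, but it can be exponentially smaller than the FIR length.
3. Convexity is not needed (Theorem 3). If the plant has bounded slope in logarithmic frequency and the loop has bounded gains, any structured controller can be replaced by one built on the same poles. The structure is kept and the loss is $O(\log T\log^2N/N)$. The replacement does not depend on the plant, so the result applies to decentralized and robust control.

The first clock change is an average over dilations, in the spirit of Hausdorff means [12]. The second is a lattice version of the relativistic Cauchy semigroup [13]. We also use Dyn'kin's pseudoanalytic extension [14] and a rational Bernstein inequality [19].

Section II fixes the notation and the problems, and Section III recalls SLS with slack. Section IV states the results, which Section V illustrates on a network. The proofs are in Section VI, and Section VII concludes.

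## II. Preliminaries

### A. Notation

A transfer function $f=\sum_{t\ge0}f_tz^{-t}$ is *stable* if it is analytic and bounded on $|z|>1$. It need not be rational. All systems have real coefficients. We use five scalar norms:

$$\|f\|_{\mathcal H_\infty}=\operatorname*{ess\,sup}_{|z|=1}|f(z)|,\qquad \|f\|_{\mathcal H_2}^2=\sum_t|f_t|^2,\qquad \|f\|_{\mathcal L_1}=\sum_t|f_t|,$$

$$\|f\|_{\rm imp}=\sup_t|f_t|,\qquad \|f\|_{\rm step}=\sup_t\Big|\sum_{k\le t}f_k\Big|.$$

The first three are also used for two-sided series. For matrices, $\mathcal H_\infty$ uses the spectral norm, $\mathcal H_2$ uses the Frobenius norm, and the other three are $\max_i\sum_j\|F_{ij}\|_X$. These three express state and input constraints under bounded disturbances, initial conditions and steps.

Each norm $X$ has a *gain norm* $\mathcal G$. It is $\mathcal H_\infty$ for $X\in\{\mathcal H_2,\mathcal H_\infty\}$ and $\mathcal L_1$ otherwise. Then $\|F_1F_2\|_X\le\|F_1\|_X\|F_2\|_{\mathcal G}$. For the first three norms, also $\|F_1F_2\|_X\le\|F_1\|_{\mathcal G}\|F_2\|_X$.

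Linear maps on complex scalar functions are applied to matrices entrywise. The scalar bounds proved below then hold for matrices with the same constants. For $\mathcal H_\infty$, apply them to $u^*Fv$ with unit vectors $u,v$. For the other norms this is immediate.

The letter $c$ denotes positive absolute constants, and $a\lesssim b$ means $a\le cb$. We fix $T\ge2$ and put $r=1-1/T$.

### B. Problem Setup

*State feedback.* Consider $x(k+1)=Ax(k)+Bu(k)+w(k)$. A *response* is a stable, strictly proper $\Phi=\begin{bmatrix}\Phi_x\\ \Phi_u\end{bmatrix}$ with

$$(zI-A)\Phi_x-B\Phi_u=I.\tag{1}$$

These are the closed-loop maps from $w$ to $(x,u)$. A *specification* is a triple $(X,C,\hat B)$ of a norm and two constant matrices, and its value is $\|C\Phi\hat B\|_X$. For a linear space $\mathcal S$ of matrices, such as a sparsity pattern, $\Phi\in\mathcal S$ means that all coefficients of $\Phi$ lie in $\mathcal S$.

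The *resonance gain* of a response is

$$M_{\mathcal G}(\Phi)=\|(z-r)\Phi_x\|_{\mathcal G}\ge1 .$$

Slow modes up to time scale $T$ do not make it large. Indeed, if a pole $\lambda$ satisfies $1-|\lambda|\ge\max\{1/T,\ \zeta_0|1-\lambda|\}$, so that $\zeta_0$ acts as a damping ratio, then

$$\Big\|\frac{z-r}{z-\lambda}\Big\|_{\mathcal L_1}=1+\frac{|\lambda-r|}{1-|\lambda|}\le2+\frac1{\zeta_0}.\tag{2}$$

*General loops.* We write an arbitrary feedback architecture as

$$(P+K)V=W.\tag{3}$$

Here $P$ and $K$ are stable and square, and $W$ is stable. The plant and disturbance filters make up $P$ and $W$, the controller makes up $K$, and $V$ maps the disturbances to all loop signals. The loop is *stable* if $R=(P+K)^{-1}$ is stable.

For example, take a plant $D_py=N_pu+W_pw$ in left coprime form and a controller $D_cu=N_cy$. Then

$$P=\begin{bmatrix}D_p&-N_p\\0&0\end{bmatrix},\qquad K=\begin{bmatrix}0&0\\-N_c&D_c\end{bmatrix},\qquad W=\begin{bmatrix}W_p\\0\end{bmatrix},$$

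and stability of $R$ gives internal stability [16]. Unstable plants and controllers are thus included. Decentralized control corresponds to block diagonal $N_c$ and $D_c$.

For (3), damping is measured on the plant side by

$$L_X(F)=\|F\|_X+\|(z-r)F'\|_X,\qquad F'=dF/dz.$$

For $X=\mathcal H_\infty$, the second term is comparable to the largest slope of $F(e^{i\theta})$ with respect to $\log(|\theta|+1/T)$.

## III. Review of System Level Synthesis with Slack

Let $\hat\Phi$ be stable, rational and strictly proper. Its *slack* is

$$\Delta=(zI-A)\hat\Phi_x-B\hat\Phi_u-I .$$

We use the following result from [3], [15]. If $\Delta$ is strictly proper and $(I+\Delta)^{-1}$ is stable, then the SLS implementation of $\hat\Phi_u\hat\Phi_x^{-1}$ internally stabilizes the plant, and the realized response is

$$\tilde\Phi=\hat\Phi(I+\Delta)^{-1}.\tag{4}$$

The inverse is stable whenever $\|\Delta\|_{\mathcal G}<1$. The implementation is built from the entries of $\hat\Phi$ and inherits their sparsity. The realized response need not be exactly sparse.

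For $\varepsilon<1$, we call $\hat\Phi$ *$\varepsilon$-competitive* with a response $\Phi$ for the specification $(X,C,\hat B)$ if $\Delta$ is strictly proper, $\|\Delta\|_{\mathcal G}\le\varepsilon$, and

$$\|C\tilde\Phi\hat B\|_X\le\|C\Phi\hat B\|_X+\varepsilon\|C\Phi\|_X\|\hat B\|_{\mathcal G}.\tag{5}$$

For $\hat B=I$, this is a relative error of at most $\varepsilon$.

## IV. Main Results

### A. Pole Selection and Control Design

For an integer $\nu\ge2$, define

$$\mathcal P=\{1-e^{-j/\nu}:0\le j<N\},\qquad N=\nu\lceil\log T+2\rceil,\qquad \delta=\frac{\log N}{\nu}.\tag{6}$$

There are $\nu$ poles for each factor $e$ in time scale, and $\delta\lesssim\log T\log N/N$. The upper bounds use one assumption on this selection.

*(A1) $\delta\le\delta_0$, where $\delta_0$ is a sufficiently small absolute constant.*

The design variables are the real residues in

$$\hat\Phi_x=\sum_{p\in\mathcal P}\frac{G_p}{z-p},\qquad \hat\Phi_u=\sum_{p\in\mathcal P}\frac{H_p}{z-p},\qquad \sum_{p\in\mathcal P}G_p=I.\tag{7}$$

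The slack $\Delta=\sum_p\big((pI-A)G_p-BH_p\big)/(z-p)$ is strictly proper and linear in these variables.

### B. Suboptimality Bounds

**Theorem 1 (Universal Pole Selection).** *Assume (A1). There is an absolute constant $c$ with the following property. For every $(A,B)$ and every response $\Phi\in\mathcal S$, there is a $\hat\Phi\in\mathcal S$ of the form (7) such that*

$$\|C\hat\Phi\hat B\|_X\le(1+c\delta)\|C\Phi\hat B\|_X,\qquad \|\Delta\|_{\mathcal G}\le c\,\delta M_{\mathcal G}(\Phi)\tag{8}$$

*for all specifications and both gain norms. If $\varepsilon=c\,\delta M_{\mathcal G}(\Phi)<1$, then $\hat\Phi$ is $\varepsilon$-competitive with $\Phi$ for every specification with gain norm $\mathcal G$.*

Nothing is assumed about the plant, which may be unstable, uncontrollable and of any dimension. The theorem gives a certificate for a single convex program. Let $J(\Phi)$ be a nonnegative combination of terms $\|C\Phi\|_X$. Let $J^*$ be its infimum over the responses satisfying

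$$\Phi\in\mathcal S,\qquad \|C_i\Phi\|_{X_i}\le\gamma_i\ \ \text{for all } i,\qquad M_{\mathcal G}(\Phi)\le M,\tag{9}$$

where $\mathcal G$ ranges over the gain norms of the norms in use.

**Corollary 1 (Number of Poles).** *Suppose $J^*<\infty$. Let $0<\varepsilon<1$ and $N_0=(M/\varepsilon)\log T$. There is a selection (6) with $N\lesssim N_0\log(2+N_0)$, depending only on $M/\varepsilon$ and $T$, for which the convex program*

$$\min J(\hat\Phi)\quad\text{s.t.}\quad (7),\quad\hat\Phi\in\mathcal S,\quad\|C_i\hat\Phi\|_{X_i}\le(1+\varepsilon)\gamma_i,\quad\|\Delta\|_{\mathcal G}\le\varepsilon$$

*has value at most $(1+\varepsilon)J^*$. Every feasible point stabilizes the plant, and its realized cost and constraint values are at most $1/(1-\varepsilon)$ times those of $\hat\Phi$.*

The comparison is only with designs of resonance gain at most $M$. The next result shows that the dependence on $M$, $\varepsilon$ and $T$ is unavoidable.

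**Theorem 2 (Lower Bound).** *There are absolute constants $c,\varepsilon_0>0$ with the following property. For all $T\ge2$, $M\ge24$ and $0<\varepsilon\le\varepsilon_0$, there are a stable plant, a response $\Phi$ with $M_{\mathcal H_\infty}(\Phi)\le M$, and two $\mathcal H_\infty$ specifications such that, if $\hat\Phi$ is $\varepsilon$-competitive with $\Phi$ for both, then:*

*a. the least common denominator of the entries of $\hat\Phi_u$ has degree at least $c(M/\varepsilon)\log T$;*

*b. if $\hat\Phi_u$ is FIR, its length is at least $cMT/\varepsilon$.*

The poles of $\hat\Phi$ may be complex, repeated and adapted to the problem, and the slack may be zero. The plant has dimension of order $N_0$, so this is a worst case over plants and not a rate for one fixed plant.

### C. Nonconvex Problems

Theorem 1 averages closed-loop responses, which is allowed because (1) is affine. The closed loops achievable by decentralized controllers, or by one controller on several plants, do not in general form a convex set. The same poles still suffice.

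**Theorem 3 (Arbitrary Architectures).** *Assume (A1) and put $\delta'=\delta\log N$. There is an absolute constant $c$ with the following property. For every stable $K\in\mathcal S$ there is*

$$\hat K=K(\infty)+\sum_{p\in\mathcal P}\frac{K_p}{z-p}\in\mathcal S,$$

*depending only on $K$, $T$ and $\nu$, in which the constant entries of $K$ are unchanged. Let $X\in\{\mathcal H_2,\mathcal H_\infty,\mathcal L_1\}$. Let $(P,W)$ be any data for which the loop (3) is stable and*

$$c\,\delta'\mu\|R\|_{\mathcal G}\le1,\qquad\text{where }\ \mu=L_{\mathcal G}(P)+\|K\|_{\mathcal G}.$$

*Then the loop with $\hat K$ is stable. Its response $\tilde V=(P+\hat K)^{-1}W$ satisfies*

$$\|C\tilde V\hat B\|_X\le\|CV\hat B\|_X+c\,\delta'\|R\|_{\mathcal G}\big(L_X(W)+\mu\|V\|_X\big)\tag{10}$$

*for all constant $C,\hat B$ of gain at most one.*

Since $\hat K$ does not depend on $(P,W)$, the bound holds uniformly over any family of plants with uniform constants. It therefore covers multi-model and parametric robust performance. The new controller needs at most $N$ states per control input, whatever the orders of the plant and of $K$. If $D_c=I$, it is itself stable with poles in $\mathcal P$. Theorem 3 reduces the search to finitely many residues, but it does not make that search convex.

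## V. Example

Consider $n$ first order devices $G=\operatorname{diag}\big((1-\lambda_i)/(z-\lambda_i)\big)$ with arbitrary $\lambda_i\in[0,r]$. They are coupled by $y=G(\Omega y+u+w)$, where $\|\Omega\|_2\le1$. Each device has a stable local controller of any order, so $u=ky$ with $k$ diagonal. This is (3) with

$$P=\begin{bmatrix}I-G\Omega&-G\\0&I\end{bmatrix},\qquad K=\begin{bmatrix}0&0\\-k&0\end{bmatrix},\qquad W=\begin{bmatrix}G\\0\end{bmatrix}.$$

The equality in (2) gives $L_{\mathcal H_\infty}(P)\le6$ and $L_X(W)\le3\|G\|_X$.

Suppose $\|k\|_{\mathcal H_\infty}$ and $\|R\|_{\mathcal H_\infty}$ are at most $g\ge1$. Once $g^3\delta'$ is small, Theorem 3 replaces each local controller by a constant plus $N$ fixed first order lags. Stability is kept, and $\|V\|_X$ increases by at most $cg^3\delta'\|G\|_X$ for $X=\mathcal H_2,\mathcal H_\infty$. At fixed $g$ and fixed accuracy, each device needs $O(\log T\,(\log\log T)^2)$ states as $T\to\infty$. This count does not depend on $n$ or on the coupling.

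## VI. Proofs

The upper bounds rest on two key lemmas. The first gives a map that almost commutes with the time shift. For strictly proper $f$, let $\mathsf Df=(z-r)f-f_1$, which is again strictly proper.

**Lemma 1.** *Under (A1) there is a linear map $\Pi$ from stable strictly proper functions into $\operatorname{span}\{1/(z-p):p\in\mathcal P\}$. It preserves real coefficients and the coefficient $f_1$. For all five norms and both gain norms,*

$$\|\Pi f\|_X\le(1+c\delta)\|f\|_X,\qquad \|\mathsf D\Pi f-\Pi\mathsf Df\|_{\mathcal G}\lesssim\delta\|(z-r)f\|_{\mathcal G}.$$

The second gives a map that almost preserves products.

**Lemma 2.** *Under (A1) there are linear maps $S$ and $\Pi'$ on stable functions with the following properties. The map $S$ takes values in functions on the unit circle, with $S1=1$ and $S(fg)=Sf\cdot Sg$. The map $\Pi'$ takes values in $\operatorname{span}\{1,\ 1/(z-p):p\in\mathcal P\}$ and preserves real coefficients, constants and the value at $\infty$. For $X\in\{\mathcal H_2,\mathcal H_\infty,\mathcal L_1\}$:*

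*a. $\|Sf\|_X\le(1+c\delta')\|f\|_X$;*

*b. $\|Sf-f\|_X\lesssim\delta'L_X(f)$;*

*c. $\|\Pi'f-Sf\|_X\lesssim\delta\|f\|_X$.*

We first need some notation and two technical lemmas. Let $\rho(\theta)=|e^{i\theta}-r|$ for $|\theta|\le\pi$, extended periodically. It is 1-Lipschitz, and

$$\frac1T\le\rho\le2,\qquad\frac{|\theta|}\pi\le\frac{|1-e^{i\theta}|}2\le\rho\le|\theta|+\frac1T,\qquad\int_{-\pi}^\pi\frac{d\theta}\rho\lesssim\log T.\tag{11}$$

Put $m=\lceil4\log N\rceil$ and $\kappa=200m/\nu$. Then $\kappa$ is comparable to $\delta$, and by (A1) it is as small as needed below. Define

$$\mathcal A=\{\zeta=(1-y)e^{i\theta}:0<y\le\kappa\rho(\theta)\},$$

and let $\Gamma$ be its inner boundary $y=\kappa\rho(\theta)$. On $\Gamma$ we have $|d\zeta|\le2\,d\theta$, so

$$\int_\Gamma\frac{|d\zeta|}y\lesssim\int_{-\pi}^\pi\frac{d\theta}{\kappa\rho}\lesssim N.\tag{12}$$

Let $\beta(z)=\prod_{p\in\mathcal P}(z-p)/(1-pz)$ and $b=1/\beta$. Let $\mathsf Q$ be the $\mathcal H_2$ orthogonal projection onto $\operatorname{span}\{1,\ 1/(z-p):p\in\mathcal P\}$. Formula (13) below is classical [17].

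**Lemma 3.** *For stable $g$ and $|z|>1$,*

$$(g-\mathsf Qg)(z)=\frac{b(z)}{2\pi i}\oint_{|\zeta|=1}\frac{\beta(\zeta)g(\zeta)}{z-\zeta}\,d\zeta.\tag{13}$$

*The map $\mathsf Q$ preserves $g_0$ and $g_1$. Moreover $\|b\|_{\mathcal L_1}\le\pi N$, and $|\beta|\le e^{-2m}$ on and inside $\Gamma$.*

*Proof.* A function $h$ is orthogonal to the span exactly when $h(\infty)=0$ and $zh$ vanishes at every $1/p$. The orthogonal complement is therefore $bz^{-1}\mathcal H_2$. Since $|b|=1$ on the circle, the projection onto it is $b$ times the strictly proper part of $\beta g$. This is (13). As $0\in\mathcal P$, we have $b(\infty)=0$, so $g-\mathsf Qg=O(z^{-2})$.

Next, $b(z)=\beta(1/z)$, and the mean of $|\beta'|$ on the circle is $N$. Hardy's inequality $\sum_{t\ge0}|a_t|/(t+1)\le\pi\|\sum a_tz^t\|_{H^1}$ [18], applied to $\beta'$, gives $\|b\|_{\mathcal L_1}\le\pi N$.

Finally let $\zeta\in\Gamma$. At least $\nu$ poles satisfy $\rho/(2e)\le1-p\le\rho/2$. For these, $|1-p\zeta|\le2\rho+\kappa\rho+\rho/2\le3\rho$. Hence

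$$-\log|\beta(\zeta)|\ge\frac12\sum_p\frac{(1-p^2)(1-|\zeta|^2)}{|1-p\zeta|^2}\ge\frac{\nu\kappa}{36e}\ge2m.$$

The maximum principle extends the bound to the inside of $\Gamma$. ∎

Call a norm *admissible* if it is one of the five norms, or one of the two weighted norms $\|(z-r)f\|_{\mathcal G}$ on strictly proper functions. Each is a supremum of absolute values of linear functionals of finitely many coefficients, so it obeys the triangle inequality for integrals. Each satisfies $\|hf\|\le\|h\|_{\mathcal L_1}\|f\|$ for stable $h$. For $a\ge1$ let

$$\psi_a(z)=r+a(z-r).$$

**Lemma 4.** *Every admissible norm satisfies:*

*a. $\|f\circ\psi_a\|\le\|f\|$ for $a\ge1$;*

*b. $|f(\zeta^*)|\,\big\|\frac1{z-\zeta}\big\|\le\frac2y\|f\|$ for $\zeta\in\mathcal A$, where $\zeta^*=1/\bar\zeta$.*

*For $\mathcal H_2$, $\mathcal H_\infty$ and $\mathcal L_1$, part (b) holds for all $0<|\zeta|<1$ with $y=1-|\zeta|$, and $\zeta^*$ may be replaced by any point of modulus at least $1/|\zeta|$.*

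*Proof.* (a) The map $\psi_a$ sends $|z|>1$ into itself, which settles $\mathcal H_\infty$. The function $1/\psi_a=1/(az-(a-1)r)$ is strictly proper and has nonnegative coefficients with sum at most one. So it is the generating function of a random variable in $\{1,2,\dots,\infty\}$. If $\tau_t$ is the sum of $t$ independent copies, then

$$(f\circ\psi_a)_k=\sum_tf_t\Pr(\tau_t=k).$$

Since $\tau_t$ increases strictly while finite, this matrix has row and column sums at most one. That settles $\mathcal L_1$, $\mathcal H_2$ and imp. The step response at time $k$ is $\sum_tf_t\Pr(\tau_t\le k)$. These weights decrease from one to zero, so summation by parts settles the step norm. For the weighted norms, use $(z-r)(f\circ\psi_a)=a^{-1}((z-r)f)\circ\psi_a$.

(b) Multiply the following elementary upper bounds.

| Norm | $\lvert f(\zeta^*)\rvert/\lVert f\rVert$ | $\lVert 1/(z-\zeta)\rVert$ |
|---|---|---|
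| $\mathcal H_\infty,\ \mathcal L_1$ | $1$ | $1/y$ |
| $\mathcal H_2$ | $y^{-1/2}$ | $y^{-1/2}$ |
| imp | $1/y$ | $1$ |
| step | $\lvert1-\zeta\rvert/y$ | $2/\lvert1-\zeta\rvert$ |
| weighted | $1/\rho$ | $2\rho/y$ |

The last row uses $|\zeta^*-r|\ge\rho$ and $y\le\rho/2$. The first two rows use only $|\zeta^*|\ge1/|\zeta|$. ∎

*Proof of Lemma 1.* We average over dilations, show that the average is smooth, and then project it with $\mathsf Q$.

Put $\Lambda=m/(48\kappa)$, so that $\Lambda\ge2m$. Define

$$\mathsf Jf=\Lambda\int_1^\infty a^{-\Lambda}f\circ\psi_a\,da,\qquad E=\mathsf J^m,\qquad\Pi=\mathsf QE.$$

Since $\psi_a\circ\psi_{a'}=\psi_{aa'}$, we have $Ef=\mathbb E[a\,f\circ\psi_a]$. Here $a$ is a product of $m$ independent variables with density $\Lambda s^{-\Lambda-1}$ on $s\ge1$. Thus $E$ preserves $f_1$, and so does $\Pi$. For any admissible norm, Lemma 4(a) gives

$$\|\mathsf J\|\le\frac\Lambda{\Lambda-1},\qquad\|E\|\le\mathbb Ea=\Big(\frac\Lambda{\Lambda-1}\Big)^m\le1+c\delta\le2.\tag{14}$$

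Let $\vartheta=(z-r)\,d/dz$. As $\vartheta(f\circ\psi_a)=a\,\partial_a(f\circ\psi_a)$, integration by parts gives $\vartheta\mathsf J=(\Lambda-1)\mathsf J-\Lambda$. For $0\le l<m$, the operator $(\vartheta-l)\mathsf J$ is therefore a polynomial in $\mathsf J$ of norm at most $2\Lambda$. Put $g=Ef$. Since $(z-r)^jg^{(j)}=\vartheta(\vartheta-1)\cdots(\vartheta-j+1)g$, we obtain

$$\|(z-r)^jg^{(j)}\|\le2(2\Lambda)^j\|f\|,\qquad0\le j\le m.\tag{15}$$

Lemma 4(b) and $|\zeta^*-r|\ge\rho$ then give, for $\zeta\in\mathcal A$,

$$|g^{(j)}(\zeta^*)|\,\Big\|\frac1{z-\zeta}\Big\|\le\frac4y\Big(\frac{2\Lambda}\rho\Big)^j\|f\|.\tag{16}$$

Extend $g$ to $\mathcal A$ by

$$\tilde g(\zeta)=\sum_{j<m}g^{(j)}(\zeta^*)\frac{(\zeta-\zeta^*)^j}{j!}.$$

By (15) in $\mathcal H_\infty$, this function is continuous up to the unit circle and equals $g$ there. Its $\bar\zeta$ derivative telescopes:

$$\bar\partial\tilde g(\zeta)=-\bar\zeta^{-2}g^{(m)}(\zeta^*)\frac{(\zeta-\zeta^*)^{m-1}}{(m-1)!}.$$

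Green's formula turns (13) into

$$g-\mathsf Qg=\frac b{2\pi i}\oint_\Gamma\frac{\beta\tilde g}{z-\zeta}\,d\zeta+\frac b\pi\iint_{\mathcal A}\frac{\beta\,\bar\partial\tilde g}{z-\zeta}\,dA(\zeta).$$

We have $|\zeta-\zeta^*|\le3y$ and $6\Lambda\kappa=m/8$. By (12), (16) and Lemma 3, the contour integral has norm $\lesssim e^{m/8}e^{-2m}N\|f\|$. Using $|\beta|\le1$, the area integral has norm at most a constant times

$$\|f\|\int_{-\pi}^\pi\!\int_0^{\kappa\rho}\Big(\frac{6\Lambda}\rho\Big)^m\frac{y^{m-2}}{(m-1)!}\,dy\,d\theta\lesssim\frac{(m/8)^m}{m!}N\|f\|\le e^{-m}N\|f\|.$$

Since $\|b\|_{\mathcal L_1}\le\pi N$ and $e^{-m}\le N^{-4}$, every admissible norm satisfies

$$\|Ef-\Pi f\|\lesssim N^{-2}\|f\|\lesssim\delta\|f\|.\tag{17}$$

With (14), this proves the first claim.

For the second, note that $\mathsf DEf=\mathbb E[(\mathsf Df)\circ\psi_a]$. Hence

$$\mathsf D\Pi f-\Pi\mathsf Df=\mathbb E\big[(1-a)(\mathsf Df)\circ\psi_a\big]+(z-r)(\Pi-E)f-(\Pi-E)\mathsf Df.$$

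Also $\|\mathsf Df\|_{\mathcal G}\le2\|(z-r)f\|_{\mathcal G}$. Bound the first term by (14) and Lemma 4(a), the second by (17) in the weighted norm, and the third by (17) in $\mathcal G$. ∎

*Proof of Lemma 2.* Let

$$\varrho(z)=\sqrt{(z-r)(1/z-r)}$$

be the principal root. It is analytic off the slits $[0,r]$ and $[1/r,\infty)$, has positive real part there, and satisfies $\varrho(e^{i\theta})=\rho(\theta)$. Define

$$S_vf(z)=f\big(ze^{v\varrho(z)}\big),\qquad\eta=8\kappa,\qquad S=S_\eta.$$

Clearly $S$ is multiplicative and $S1=1$. Note that $\eta\log(1/\eta)\lesssim\delta'$.

*Part (a).* We prove the bound for all $S_v$ with $0<v\le\eta$. For $\mathcal H_\infty$ it is immediate.

For $\mathcal L_1$, write $\varrho=\sqrt{1+r^2}\sqrt{1-s}$ with $s=r(z+1/z)/(1+r^2)$. The binomial series shows that all Fourier coefficients of $-\rho$, except the zeroth, are nonnegative. So $S_vz^{-t}=z^{-t}e^{-tv\rho}$ has nonnegative coefficients, and their sum is $e^{-tv/T}\le1$.

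For $\mathcal H_2$, use Poisson's formula

$$S_vf(e^{i\theta})=\int_{-\pi}^\pi k_{v\rho(\theta)}(\theta-\omega)f(e^{i\omega})\,d\omega,\qquad k_y(x)=\frac{\sinh y}{2\pi(\cosh y-\cos x)}.$$

Each $k_y$ has integral one. For $y\le1$ and $|x|\le\pi$, we have $k_y(x)\lesssim y/(y^2+x^2)$ and $|\partial\log k_y/\partial\log y|\le3$. Let $x=\theta-\omega$, reduced to $[-\pi,\pi]$, and split the kernel in two.

Where $|x|\le\rho(\omega)/2$, the kernel is at most $(1+c|x|/\rho(\omega))k_{v\rho(\omega)}(x)$. So this part has $\theta$-integrals at most $1+cv\log(1/v)$ and $\omega$-integrals at most one. By Schur's test its norm is at most $1+cv\log(1/v)$.

Elsewhere $\rho(\theta)+\rho(\omega)\le5|x|$, so the kernel is $\lesssim v/(|\theta|+|\omega|)$ by (11). By Hilbert's inequality this part has norm $\lesssim v$.

*Part (b).* Put $h=z(z-r)f'$. On the circle $\rho\le|ze^{v\rho}-r|$, so $|\partial_vS_vf|\le|S_vh|$. Integrating in $v$ and using the bounds just proved settles $\mathcal H_2$ and $\mathcal H_\infty$.

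For $\mathcal L_1$, define $S^0$ like $S$ but with $\rho_0=\rho-1/T\in[0,|\theta|]$ in place of $\rho$. Then

$$\|Sf-S^0f\|_{\mathcal L_1}\le\frac\eta T\|f'\|_{\mathcal L_1}\le\eta\|(z-r)f'\|_{\mathcal L_1}.$$

The coefficients of $S^0z^{-t}$ form the law of $t+Y_t$, where $Y_t$ has characteristic function $e^{-t\eta\rho_0}$. The standard truncation inequality gives

$$\Pr(|Y_t|\ge u)\le\frac u2\int_{-2/u}^{2/u}\big(1-e^{-t\eta\rho_0}\big)\,d\theta\le\frac{2\eta t}u.\tag{18}$$

Let $\chi_n=\sum_{0\le t<n}z^{-t}$. We claim that

$$\|S^0\chi_n-\chi_n\|_{\mathcal L_1}\lesssim n\eta\log(1/\eta).\tag{19}$$

Both sequences are nonnegative with sum $n$, so it suffices to bound the positive part of their difference. By (18), the mass of $S^0\chi_n$ outside $[0,n)$ is at most $2\sum_{u=1}^n\min\{1,2\eta n/u\}\lesssim n\eta\log(1/\eta)$.

Inside $[0,n)$, compare with the trapezoid $\xi_t=\min\{1,(2-t/n)_+\}$, $t\ge0$. There the coefficients of $S^0\chi_n-\chi_n$ are at most those of $S^0\xi-\xi$. The second differences of $t\xi_t$ have absolute sum at most 6. Hence $|\sum_tt\xi_tw^t|\lesssim\min\{n^2,|1-w|^{-2}\}$ for $|w|\le1$. Differentiating in $v$ as above gives

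$$|S^0\xi-\xi|(e^{i\theta})\lesssim\eta\min\{n^2|\theta|,\ 1/|\theta|\}.$$

So $\|S^0\xi-\xi\|_{\mathcal H_2}\lesssim\eta\sqrt n$, and by Cauchy–Schwarz the contribution of $[0,n)$ is $\lesssim\eta n$. This proves (19).

Now write $f=\sum_{n\ge1}(f_{n-1}-f_n)\chi_n$. Part (b) follows from (19) and

$$\sum_nn|f_{n-1}-f_n|\le\|f\|_{\mathcal L_1}+\|(z-1)f'\|_{\mathcal L_1}\le2L_{\mathcal L_1}(f).$$

*Part (c).* The function $Sf$ is slightly noncausal. We reflect its noncausal coefficients and then project.

In $|z|\ge1$, $Sf$ is analytic off the slit $[1/r,\infty)$ and tends to $f_0$ at infinity. At the slit point $z=1/x$, the boundary values of $\varrho$ are $\pm i\sigma(x)$, where

$$\sigma(x)^2=\frac{(1-rx)(r-x)}x\le\frac{(1-x)^2}x.$$

Deform the contour onto the slit. This shows that the coefficient of $z^k$ in $Sf-f_0$, for $k\ge0$, is $d_k=\int_0^rj(x)x^{k-1}dx$, where

$$j(x)=\frac{f(e^{-i\eta\sigma}/x)-f(e^{i\eta\sigma}/x)}{2\pi i}=\frac1\pi\sum_{t\ge1}f_tx^t\sin(\eta t\sigma).$$

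Define

$$E'f=Sf-d_0-\sum_{k\ge1}d_k(z^k-z^{-k}),\qquad\Pi'=\mathsf QE'.$$

Then $E'f$ is stable. Both maps preserve real coefficients, constants and the value at $\infty$.

We show that $\|E'f-Sf\|_X\lesssim\eta\|f\|_X$. The series for $j$ gives

$$|d_k|\le\frac\eta\pi\sum_{t\ge1}t|f_t|\int_0^1x^{t+k-3/2}(1-x)\,dx\le\eta\sum_{t\ge1}\frac{t|f_t|}{(t+k)^2}.$$

Summing over $k$ settles $\mathcal L_1$, and Hilbert's inequality settles $\mathcal H_2$. For $\mathcal H_\infty$, the Schwarz–Pick inequality gives

$$|j(x)|\le\frac{\eta\sigma x}{\pi(1-x^2)}\|f\|_{\mathcal H_\infty}\le\eta\sqrt x\,\|f\|_{\mathcal H_\infty}.$$

Thus $|d_0|\le2\eta\|f\|_{\mathcal H_\infty}$, and for $z=e^{i\theta}$,

$$\Big|\sum_{k\ge1}d_k(z^k-z^{-k})\Big|\le\eta\|f\|_{\mathcal H_\infty}\int_0^1\frac{2|\sin\theta|\,dx}{1-2x\cos\theta+x^2}\le\pi\eta\|f\|_{\mathcal H_\infty}.$$

It remains to bound $E'f-\Pi'f$. For $\zeta\in\mathcal A$, the factors $\zeta-r$ and $1/\zeta-r$ differ from their values at $e^{i\theta}$ by relative errors of at most $2\kappa$. Hence $\operatorname{Re}\varrho(\zeta)\ge\rho/2$, and

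$$|\zeta e^{\eta\varrho(\zeta)}|\ge|\zeta|e^{4y}\ge1/|\zeta|.$$

So $Sf$ is analytic on $\mathcal A$. Substitute

$$E'f=Sf+\int_0^r\frac{j(x)\,dx}{z-x}-\sum_{k\ge0}d_kz^k$$

into (13). The last sum is analytic in the closed unit disk and contributes nothing. Therefore

$$E'f-\Pi'f=\frac b{2\pi i}\oint_\Gamma\frac{\beta(\zeta)Sf(\zeta)}{z-\zeta}\,d\zeta+b\int_0^r\frac{\beta(x)j(x)}{z-x}\,dx.$$

The segment $[0,r]$ lies inside $\Gamma$. By Lemma 3, (12) and the last statement of Lemma 4, this expression has norm $\lesssim Ne^{-2m}(N+\log T)\|f\|_X\lesssim\delta\|f\|_X$. ∎

*Proof of Theorem 1.* Let $\hat\Phi=\Pi\Phi$. By (1), the first coefficient of $\Phi_x$ is $I$, so $\hat\Phi$ has the form (7). Linear relations among the entries are preserved, so $\hat\Phi\in\mathcal S$. Since $C\hat\Phi\hat B=\Pi(C\Phi\hat B)$, Lemma 1 gives the first bound in (8).

Equation (1) reads $\mathsf D\Phi_x=(A-rI)\Phi_x+B\Phi_u$. Applying $\Pi$ shows that

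$$\Delta=\mathsf D\Pi\Phi_x-\Pi\mathsf D\Phi_x,$$

and Lemma 1 gives the second bound.

Let $c$ be eight times the constant obtained so far, and suppose $\varepsilon=c\,\delta M_{\mathcal G}(\Phi)<1$. Then $\|\Delta\|_{\mathcal G}\le\varepsilon/8$ and $\|(I+\Delta)^{-1}-I\|_{\mathcal G}\le\varepsilon/7$. By (4),

$$\|C\tilde\Phi\hat B\|_X\le\Big(1+\frac\varepsilon8\Big)\Big(\|C\Phi\hat B\|_X+\frac\varepsilon7\|C\Phi\|_X\|\hat B\|_{\mathcal G}\Big),$$

which implies (5). ∎

*Remark.* Communication delays of up to $D$ steps impose $\Phi_t\in\mathcal S_t$, where $\mathcal S_1\subset\dots\subset\mathcal S_D=\mathcal S_{D+1}=\cdots$. They are preserved if the pole at the origin is given multiplicity $D$. Indeed, $(Ef)_k$ depends only on $f_1,\dots,f_k$, and $\mathsf Q$ then fixes the first $D$ coefficients. The bounds of Lemma 3 are unchanged.

*Proof of Corollary 1.* Take $\nu=\lceil c_1(M/\varepsilon)\log(2+N_0)\rceil$. Then $N\lesssim c_1N_0\log(2+N_0)$ and $\delta M/\varepsilon\lesssim(\log c_1)/c_1$. For a large absolute $c_1$, (A1) holds and $c\,\delta M\le\varepsilon$. By (8), each $\Phi$ satisfying (9) yields a feasible point of cost at most $(1+\varepsilon)J(\Phi)$. The last claim follows from (4) and $\|(I+\Delta)^{-1}\|_{\mathcal G}\le1/(1-\varepsilon)$. ∎

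*Proof of Theorem 2.* We build a block that forces $\hat\Phi_u$ to vary quickly on a short arc, and then take many blocks with disjoint arcs.

Put $h=100\varepsilon$. For an angle $\theta$, let

$$d=\frac{6\rho(\theta)}M\le\frac12,\qquad q=e^{i\theta}(1-d),\qquad q_1=e^{i\theta}(1-hd),\qquad q_2=e^{i\theta}(1+hd).$$

The block has complex states $(v,x)$, input $u$ and output $y=u-v-x$, with

$$v^+=qv+w_1,\qquad x^+=qx+(q_1-q)u-(q_2-q)v+w_2.$$

Consequently

$$(z-q)y=(z-q_1)u-(z-q_2)v-w_2.\tag{20}$$

The comparison design is $u=\Theta v$ with $\Theta=(z-q_2)/(z-q_1)$, which satisfies $|\Theta-1|\le2$ on the circle. It gives $y=-w_2/(z-q)$ and

$$\Phi_x=\frac1{z-q}\begin{bmatrix}1&0\\\Theta-1&1\end{bmatrix},\qquad\Phi_u=\begin{bmatrix}U&0\end{bmatrix},\qquad U=\frac\Theta{z-q}.$$

Its resonance gain is at most $3(2+\rho(\theta)/d)\le M$.

Set $\theta_0=0$ and $\theta_{l+1}=\theta_l+hd_l$, and stop at the first $\theta_n\ge\pi$. Take the direct sum of the blocks for $l<n$. On each arc $[\theta_l,\theta_{l+1}]$ we have $\rho\ge\rho(\theta_l)/2$, so the integral of $1/\rho$ over it is at most $12h/M$. By (11), $\int_0^\pi d\theta/\rho\ge\log T$. Hence

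$$n\ge\frac{M\log T}{1200\,\varepsilon}.\tag{21}$$

To obtain a real plant, split every signal into real and imaginary parts. A constant unitary change of coordinates turns the real plant into the complex one together with its conjugate. This affects neither $\mathcal H_\infty$ norms nor common denominators, so we work in the complex coordinates.

Let $C_1$ collect the outputs $d_ly_l$, let $C_2$ collect the inputs $d_lu_l$, and let $\hat B$ select the disturbances $w_1$. The two specifications are $(\mathcal H_\infty,C_1,\hat B)$ and $(\mathcal H_\infty,C_2,I)$. In the $\mathcal H_\infty$ norm, $C_1\Phi\hat B=0$, $\|C_1\Phi\|=1$ and $\|C_2\Phi\|\le3$. An $\varepsilon$-competitive $\hat\Phi$ therefore satisfies

$$\|C_1\tilde\Phi\hat B\|\le\varepsilon,\qquad\|C_2\tilde\Phi\|\le4,\qquad\|C_2(\hat\Phi-\tilde\Phi)\|=\|C_2\tilde\Phi\Delta\|\le4\varepsilon.$$

Fix a block, and let $\tilde U$ and $\hat U$ be the entries of $\tilde\Phi$ and $\hat\Phi$ from its $w_1$ to its $u$. Then $d\|\hat U\|_{\mathcal H_\infty}\le5$. Since $\tilde\Phi$ satisfies (1), equation (20) shows that its entry from $w_1$ to $y$ is $(z-q_1)(\tilde U-U)/(z-q)$. On the arc of this block, $|z-q|\le2d$ and $|z-q_1|\ge hd$. So on that arc

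$$d\,|\hat U-U|\le4\varepsilon+\frac{2\varepsilon}h=4\varepsilon+0.02.$$

The function $e^{i\theta}d\,U$ equals $-1$ at the start of the arc. At the end it tends to $i$ as $h\to0$, uniformly in $d\le1/2$. For small $\varepsilon_0$, the values of $d\,\hat U$ at the two ends thus differ by at least one.

Let $p_1,\dots,p_{N'}$ be the roots of the least common denominator of $\hat\Phi_u$, with multiplicity. The rational Bernstein inequality [19] states that every proper $f$ with this denominator satisfies, on the unit circle,

$$|f'(z)|\le\tau(z)\|f\|_{\mathcal H_\infty},\qquad\tau(z)=\sum_{k=1}^{N'}\frac{1-|p_k|^2}{|z-p_k|^2}.$$

So the integral of $\tau$ over each arc is at least $1/5$. Its integral over the circle is $2\pi N'$, and (21) gives (a). In the FIR case $\tau\equiv N'$. The first arc has length $600\varepsilon/(MT)$, which gives (b). ∎

*Proof of Theorem 3.* Let $\hat K=\Pi'K$. Its form and structure follow from Lemma 2 and linearity. Note that $\mu\|R\|_{\mathcal G}\ge1$. Put

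$$Z=P+\hat K-S(P+K).$$

Lemma 2(b,c) gives $\|Z\|_{\mathcal G}\lesssim\delta'\mu$. Since $S$ is multiplicative, $S(P+K)\cdot SR=I$. Hence

$$(P+\hat K)\,\Pi'R-I=Z\cdot SR+(P+\hat K)(\Pi'R-SR).$$

The right side has gain $\lesssim\delta'\mu\|R\|_{\mathcal G}$, which is at most $1/2$ if $c$ is large enough. The left side is stable. By a Neumann series, the square matrix $P+\hat K$ has a stable inverse, of gain $\lesssim\|R\|_{\mathcal G}$.

Similarly $S(P+K)\cdot SV=SW$, so

$$(P+\hat K)(\tilde V-SV)=W-SW-Z\cdot SV.$$

By Lemma 2(a,b),

$$\|\tilde V-SV\|_X\lesssim\delta'\|R\|_{\mathcal G}\big(L_X(W)+\mu\|V\|_X\big).$$

Finally, Lemma 2(a) gives $\|C(SV)\hat B\|_X\le\|CV\hat B\|_X+c\delta'\|V\|_X$. Adding the last two bounds proves (10). ∎

## VII. Conclusion

For state feedback designs of resonance gain $M$, the worst-case number of poles needed for accuracy $\varepsilon$ is $(M/\varepsilon)\log T$, up to a logarithm of this quantity. One explicit set of real simple poles attains this count for all plants and all the specifications considered here, whereas FIR can require length proportional to $T$. Under slope and gain bounds, the same poles serve decentralized and robust output feedback.

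The absolute constants in the proofs are large, and the results bound the number of poles, not running time or numerical conditioning. It remains open whether the factors of $\log N$ can be removed, and whether Theorem 1 has an equally uniform version without slack.
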